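\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sign}{\operatorname{sign}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Learning Curves of Hard-Margin Support Vector Machines\\ using Regularized Christoffel Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two classes touch along a smooth surface, the margin of a support vector machine shrinks as the sample grows, and margin bounds do not give the right learning rate. For kernels on $\R^d$ with a singularity of order $\xi\in(0,2)$ at the origin, Paccolat, Spigler and Wyart predicted from a scaling argument that the test error decays like $n^{-(d-1+\xi)/(3d-3+\xi)}$. We prove this prediction in every dimension $d\ge3$, with upper and lower bounds that match up to constants. We also show that it is false in the plane for $\xi<1$, where the exponent is $1/2$. The main step is that leave-one-out mistakes are points of large ridge leverage. The variational description of leverage by regularized Christoffel functions then shows that these points cannot cluster.
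\end{abstract}

\section{Introduction}

The hard-margin support vector machine (SVM) \cite{bgv} returns the function of least norm, in a reproducing kernel Hilbert space (RKHS), that classifies a sample with margin one. Its classical analysis is sharp in the worst case when a gap separates the classes \cite{vapnik,hk}. Much less is known when the classes touch, even for Gaussian inputs labelled by the sign of their first coordinate. Paccolat, Spigler and Wyart \cite{psw} studied this situation for flat and spherical interfaces, and for kernels that behave like $k(0,0)-c|x-x'|^\xi$ near the diagonal, with $0<\xi<2$. For a bandwidth much larger than the spacing of the data, they predicted that the test error from $n$ examples is of order
\begin{equation}\label{eq:conj}
n^{-\beta},\qquad \beta=\frac{d-1+\xi}{3d-3+\xi}.
\end{equation}
This exponent stays above $1/3$ in every dimension. The case $\xi=1$ serves as the kernel baseline against which feature learning in neural networks is measured in \cite{ppgtw}. The derivation of \eqref{eq:conj} is supported by simulations, but it rests on an unproved hypothesis about the influence of a single support vector. To our knowledge, neither the upper nor the lower bound has been proved.

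For least squares, the influence of an observation is its leverage score. Pauwels, Bach and Vert \cite{pbv} wrote the inverse of this score as the value of a variational problem, the \emph{regularized Christoffel function}. By restricting that problem to a small ball, they showed that leverage is low where data are dense. We carry this idea over to the SVM. The observations that are misclassified when left out turn out to have leverage at least $1/5$, provided that they are grouped by the size of their dual variables and the regularization parameter is the inverse of that size. Hence they cannot be dense anywhere, and they can be counted.

Our main result is a proof of \eqref{eq:conj} for all $d\ge3$ and all $0<\xi<d-1$, a range that contains the predicted one. It holds for general smooth interfaces, with or without an offset, and without logarithmic factors. For instance, take the Laplace kernel with any fixed bandwidth, standard Gaussian inputs in dimension $d\ge 3$, and labels given by a half-space or a ball. Then the expected test error satisfies
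\[
c\,n^{-d/(3d-2)}\;\le\;\cE_n\;\le\;C\,n^{-d/(3d-2)}
\]
for all large $n$. The method gives three further results.

(i) The prediction is false for $d=2$ and $\xi<1$, where the error is of order $n^{-1/2}$. (ii) If the density vanishes like a power of the distance to the interface, the exponent changes, and we determine it. (iii) Compressing the uninformative coordinates reduces the error by the factor predicted in \cite{psw}, up to constants. For $d\ge2$, the only part of the predicted range in which we do not determine the exponent is $d=2$, $1<\xi<2$.

\paragraph{Organization of the paper.}
Section~\ref{sec:chr} connects leave-one-out mistakes with Christoffel functions and discusses earlier bounds. Section~\ref{sec:main} contains the assumptions, the learning rates and examples. All proofs are in Appendix~\ref{app:proofs}, which draws on the facts about Sobolev spaces and level sets in Appendix~\ref{app:lemmas}.

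\paragraph{Notations.}
Throughout, $d\ge2$, $\xi>0$ and
\[
s=\frac{d+\xi}{2},\qquad \gamma=s-\frac12=\frac{d-1+\xi}{2}.
\]
The Sobolev space of order $s$ is $H^s$. Its top-order seminorm on a set $Q$ is $|u|_{s,Q}$, taken in the sense of Slobodeckij when $s$ is not an integer. The number $m$ is the dimension of the space of $d$-variate polynomials of degree less than $s$. The letters $c,C$ denote positive constants that may change from line to line and depend neither on $n$ nor on the sample. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when $b\lesssim a$ as well.

\section{Leave-one-out mistakes and Christoffel functions}\label{sec:chr}

\subsection{Definitions}

Let $k$ be a kernel on $\R^d$ whose RKHS $\cH$ is $H^s(\R^d)$, with an equivalent norm. For the SVM without offset, put $\cF=\cH$. For the SVM with offset, let $\cF$ consist of the sums of an element of $\cH$ and a constant. In both cases $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the $\cH$-component. Given distinct points $X_1,\dots,X_n$ with labels $y_i\in\{-1,1\}$, the SVM is
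\[
f_n=\operatorname*{argmin}_{f\in\cF}\ \|f\|^2\quad\text{subject to}\quad y_if(X_i)\ge1,\quad i=1,\dots,n.
\]
If there is an offset and all labels agree, we take $f_n$ equal to the common label. The optimality conditions provide dual variables $\alpha_i\ge0$ such that
\begin{equation}\label{eq:kkt}
\langle f_n,g\rangle=\sum_{i=1}^n\alpha_iy_ig(X_i)\quad\text{for all }g\in\cF,\qquad
y_if_n(X_i)=1\quad\text{whenever }\alpha_i>0 .
\end{equation}
For $n\ge2$, let $f^{(i)}$ be the SVM trained without the $i$-th observation. We call $i$ a \emph{mistake} if $y_if^{(i)}(X_i)\le0$, and we write $L_n$ for the number of mistakes.

We use the function of \cite{pbv} for a counting measure, and we allow an offset.

\begin{definition}
For a finite set $S\subset\R^d$, $\lambda>0$ and $z\in S$, the regularized Christoffel function is
\[
C_{\lambda,S}(z)=\inf\Big\{\sum_{x\in S}g(x)^2+\lambda\|g\|^2\;:\;g\in\cF,\ g(z)=1\Big\}.
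\]
\end{definition}

\subsection{Relation with leverage scores}

Without offset, $1/C_{\lambda,S}(z)$ is the diagonal entry at $z$ of $K(K+\lambda I)^{-1}$, where $K$ is the Gram matrix of $S$ \cite{pbv}. This is the ridge leverage score of $z$. The first lemma says that mistakes have large leverage. Its proof uses only the optimality conditions.

\begin{lemma}\label{lem:loo}
If $i$ is a mistake, there is $g\in\cF$ with $g(X_i)=1$ and
\begin{equation}\label{eq:l1}
\|g\|^2+\sum_{j\ne i}\alpha_j|g(X_j)|\le\alpha_i .
\end{equation}
Consequently, for $a>0$ and $S_a=\{X_i: i\text{ is a mistake},\ a\le\alpha_i<2a\}$, we have $C_{1/a,S_a}\le5$ on $S_a$.
\end{lemma}

The second lemma is a non-asymptotic form of the decreasing relation between leverage and density. It holds for arbitrary point sets, which matters because we have no prior information on $S_a$.

\begin{lemma}\label{lem:lev}
There is a constant $C_0$ such that, for every finite set $S$, every $\lambda>0$ and every cube $Q$ of side $\rho$,
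\[
\sum_{z\in S\cap Q}\frac1{C_{\lambda,S}(z)}\le 4m+C_0\,\frac{\rho^\xi}{\lambda}\,\#(S\cap Q).
\]
\end{lemma}

Take $S=S_a$, $\lambda=1/a$ and $C_0\rho^\xi a\le1/10$. The two lemmas give $N/5\le4m+N/10$ for $N=\#(S_a\cap Q)$, which proves the following with $c_1=(10C_0)^{-1/\xi}$.

\begin{corollary}\label{cor:sep}
A cube of side at most $c_1a^{-1/\xi}$ contains at most $40m$ points of $S_a$.
\end{corollary}

\subsection{Relation with earlier bounds}

The radius-margin bound \cite{vapnik} states that $L_n\lesssim\|f_n\|^2$. Related stability estimates for kernel methods are in \cite{zhang}, and an optimal high-probability margin bound is in \cite{hk}. Vapnik and Chapelle \cite{vc} and Opper and Winther \cite{ow} express the effect of removing a support vector through the inverse Gram matrix of the support vectors. That formula is the closest predecessor of Lemma~\ref{lem:loo}. It assumes that the remaining support vectors stay the same, whereas \eqref{eq:l1} is unconditional.

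Margin bounds based on covering numbers \cite{sbwa}, combined with the entropy of Sobolev balls \cite{bs}, give an error of order $\|f_n\|^{d/s}/n$ on a bounded domain, up to logarithms. We will show that $\|f_n\|$ is of order $n^\beta$ in the setting of \eqref{eq:conj}. Even with this input, the two bounds yield only the exponents $1-2\beta$ and $1-\beta d/s$, and both are smaller than $\beta$. For the Laplace kernel in dimension three they equal $1/7$ and $5/14$, while $\beta=3/7$.

Other known rates concern different settings. Steinwart and Scovel \cite{ss} give upper bounds for soft margins with a tuned Gaussian kernel. The calculations of \cite{dos,clkz} use a high-dimensional limit or a Gaussian model for the features.

\section{Relating the test error to the kernel and the density}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}\label{ass:k}
The RKHS of $k$ is $H^s(\R^d)$, with an equivalent norm.
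\end{assumption}

\begin{assumption}\label{ass:p}
The points $X_i$ are independent with density $p$, and $y_i=y(X_i)$, where $y=\sign h$.
\begin{enumerate}
\item The function $h:\R^d\to[-1,1]$ is smooth, each of its derivatives is bounded, and $\inf(|h|+|\nabla h|)>0$.
\item There is $\theta\ge1$ such that $p(x)\le C_N|h(x)|^{\theta-1}(1+|x|)^{-N}$ for every $N$, and $p\ge c|h|^{\theta-1}$ in a neighborhood of some point of the interface $\Gamma=\{h=0\}$.
\end{enumerate}
\end{assumption}

The case $\theta=1$ is that of a density which does not vanish at the interface. Densities with $\theta>1$ were studied for kernel ridge regression in \cite{tsw}. The test error and the learning curve are
\[
\cR(f)=\int \mathbf 1\{y(x)f(x)\le0\}\,p(x)\,dx,\qquad \cE_n=\E\,\cR(f_n).
\]

\subsection{Main result}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:k} and~\ref{ass:p} hold with $d\ge3$ and $0<\xi<d-1$, and set
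\[
\beta=\frac{\theta\gamma}{\theta\gamma+d-1}.
\]
Then, with or without offset, $\cE_n\asymp n^{-\beta}$ and $\E\|f_n\|\asymp n^{\beta/\theta}$ as $n\to\infty$. Moreover, for every $\delta>0$ there are $c_\delta,C_\delta>0$ such that, for all large $n$,
\[
\PP\big(c_\delta n^{-\beta}\le\cR(f_n)\le C_\delta n^{-\beta}\big)\ge1-\delta .
\]
\end{theorem}

For $\theta=1$ this is the exponent in \eqref{eq:conj}. The proof is in Appendix~\ref{app:main}.

\paragraph{Proof sketch.}
As in the scaling argument of \cite{psw}, two lengths matter. One is the width $w$ of a band around $\Gamma$, and the other is the spacing $r$ of the observations in that band. They satisfy $w=r^\gamma$ and $nw^\theta r^{d-1}=1$. A trial function shows that $\|f_n\|$ is at most of order $1/w$. Testing \eqref{eq:kkt} against functions with the sign of $y$ shows that few dual variables outside the band are large. Mistakes with small dual variables are spread out, by Corollary~\ref{cor:sep}. This leaves about $r^{1-d}$ mistakes. For the lower bound, an observation very close to $\Gamma$ keeps $f_n$ away from zero on a patch of $\Gamma$ of diameter about $r$. The slope of $f_n$ across most patches is $O(1/w)$, so a layer of thickness about $w$ is misclassified.

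\medskip
In the plane, rough kernels behave differently. The next result is proved in Appendix~\ref{app:plane}.

\begin{theorem}\label{th:plane}
Let Assumptions~\ref{ass:k} and~\ref{ass:p} hold with $d=2$. With or without offset, as $n\to\infty$,
\[
\text{(i)}\quad\cE_n\asymp n^{-\theta/(\theta+1)}\ \text{ if }0<\xi<1,\qquad\qquad
\text{(ii)}\quad\cE_n=n^{-\theta/(\theta+1)+o(1)}\ \text{ if }\xi=1 .
\]
\end{theorem}

\paragraph{Proof sketch.}
When $\gamma<1$, a transition of width $w$ across $\Gamma$ can be made with norm $w^{-\gamma}$, which is less than $1/w$. The two lengths then coincide, and the upper bound goes through with $w=r$. For the lower bound we add one observation next to $\Gamma$ and control the change in the SVM with a trial function.

\begin{remark}
For $\theta=1$, the rate $n^{-\gamma/(\gamma+d-1)}$ of Theorem~\ref{th:main} equals the minimax rate for estimating a boundary of H\"older smoothness $\gamma$ \cite{kt}, and $\gamma$ is the smoothness of traces of $H^s$ on a hypersurface. The lower bound shows that the SVM gains nothing in the exponent from a smoother interface, not even from a flat one.
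\end{remark}

\subsection{Examples}

The Mat\'ern kernel with smoothness $\nu$ and any fixed bandwidth has a Fourier transform of order $(1+|\omega|^2)^{-\nu-d/2}$. It therefore satisfies Assumption~\ref{ass:k} with $\xi=2\nu$. The Laplace kernel is the case $\xi=1$.

In the \emph{stripe model} of \cite{psw}, the label changes sign at finitely many values $a_l$ of the first coordinate, and we take $h(x)=\prod_l\tanh(x_1-a_l)$. In the \emph{spherical model} we take $h(x)=(|x|^2-a^2)/(|x|^2+a^2)$. Assumption~\ref{ass:p} holds with $\theta=1$ for Gaussian inputs, and for uniform inputs on a bounded open set that meets $\Gamma$.

\begin{corollary}
For these models and Mat\'ern kernels, the prediction \eqref{eq:conj} holds for all $d\ge3$ and $0<\xi<2$. For $d=2$ the predicted exponent is correct at $\xi=1$. It is incorrect for every $\xi<1$, where the exponent is $1/2>(1+\xi)/(3+\xi)$.
\end{corollary}

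\begin{remark}
If $p$ is supported in a ball $\Omega$, it suffices that the RKHS of $k$ on $\Omega$ be $H^s(\Omega)$, with an equivalent norm $\|\cdot\|_k$. Indeed, let $T$ be a bounded extension operator. Then $\|f|_\Omega\|_k^2+\|f-T(f|_\Omega)\|_{H^s}^2$ is an equivalent squared norm on $H^s(\R^d)$, and it gives the same SVM on $\Omega$.

This applies with $\xi=1$ to the neural tangent kernel of a two-layer ReLU network with input $(x,1)$. On the sphere $\mathbb S^d$, its eigenvalues are of order $(1+l)^{-d-1}$ in even degrees $l$ and vanish in odd degrees $l\ge3$ \cite{bm}. The normalized inputs lie in a compact part of an open hemisphere, on which parity is no constraint. For $d\ge3$ and $\theta=1$ we obtain the exponent $d/(3d-2)$ used in \cite{ppgtw}.
\end{remark}

A second prediction of \cite{psw} is that compressing the last $d-1$ coordinates by a factor $\Lambda$ multiplies the error by $\Lambda^{-2(d-1)/(3d-3+\xi)}$. We prove it up to constants for uniform inputs, in Appendix~\ref{app:comp}.

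\begin{theorem}\label{th:comp}
Let Assumption~\ref{ass:k} hold with $d\ge3$ and $0<\xi<2$. Let the inputs be uniform on $[-1,1]\times[-1/\Lambda,1/\Lambda]^{d-1}$, with $y(x)=\sign x_1$. There are $c,C>0$, depending only on $k$, such that for all $\Lambda\ge1$ and $n\ge n_0(\Lambda)$,
\[
c\le\Lambda^{\frac{2(d-1)}{3d-3+\xi}}\;n^{\frac{d-1+\xi}{3d-3+\xi}}\;\cE_n\le C .
\]
\end{theorem}

\section{Conclusion and future work}

The relation between leverage and density, found for ridge regression, also controls the hard-margin SVM once the regularization parameter is read from the dual variables. It gives the order of the learning curve for classes that touch. This confirms \eqref{eq:conj} in dimensions three and higher, and corrects it for rough kernels in the plane.

We have not determined the exponent for $d=2$ and $\xi>1$, nor for $d\ge3$ and $\xi\ge d-1$. In these ranges, unusually close pairs of observations dominate the norm of our trial function. We have also not bounded the total number of support vectors from above. Finally, it would be interesting to know whether $n^\beta\cE_n$ converges for Mat\'ern kernels, and how the limit depends on the density along the interface.

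\appendix

\section{Proofs}\label{app:proofs}

We assume that $(d,\xi)$ is in the range of Theorem~\ref{th:main} or of Theorem~\ref{th:plane}; Lemmas~\ref{lem:loo} and~\ref{lem:lev} do not need this restriction. Set $\kappa=\min(\gamma,1)$, and define $r$ and $w$ by
\begin{equation}\label{eq:scales}
w^\kappa=r^\gamma,\qquad nw^\theta r^{d-1}=1 .
\end{equation}
If $d\ge3$, then $\gamma>1$ and $w=r^\gamma=o(r)$. If $d=2$, then $\gamma\le1$ and $w=r$. In both cases the claimed rate is $w^\theta=r^{1-d}/n$.

In both cases we also have $\xi<\kappa d$, so we can fix $b$ with $1/d<b<\kappa/\xi$. Put
\[
\tau=\min\{\kappa-b\xi,\ bd-1,\ b(d-1)\}>0,\qquad
D(t,\rho)=\|f_n\|\,t^{-\kappa}\rho^\xi+t\rho^{-d}+\rho^{1-d}.
\]
Then
\begin{equation}\label{eq:D}
D(Wt,W^b\rho)\le W^{-\tau}D(t,\rho)\qquad\text{for all }W\ge1 .
\end{equation}
For $j\in\mathbb Z^d$, let $Q_j=j+[0,1)^d$ and $W_j=(1+|j|)^{(d+1)/\tau}$. Both $\sum_jW_j^{-\tau}$ and $\sum_jW_j^{-\kappa}$ are finite. Finally, fix $A$ such that
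\begin{equation}\label{eq:A}
A^{-1}|g|_{s,\R^d}\le\|g\|\le A\|g\|_{H^s}\qquad\text{for all }g\in\cH .
\end{equation}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

We use two lemmas, which are proved in Section~\ref{app:mainlem}.

\begin{lemma}\label{lem:norm}
$\E\|f_n\|^2\lesssim r^{-2\gamma}$.
\end{lemma}

\begin{lemma}\label{lem:count}
(i) There is $a_0>0$, depending only on $k$, such that at most three mistakes have $\alpha_i<a_0$.

(ii) Let $a_1>0$. For all $j\in\mathbb Z^d$ and $t,\rho>0$, the number of mistakes with $\alpha_i\ge a_1$, $X_i\in Q_j$ and $|h(X_i)|>t$ is at most $CD(t,\rho)$. The constant depends only on $d$, $\xi$, $h$, $A$ and $a_1$.
\end{lemma}

\paragraph{Upper bound:}
This paragraph also covers $d=2$. For $t>0$, define the band
\[
B_t=\bigcup_j\{x\in Q_j:|h(x)|\le tW_j\}.
\]
By Assumption~\ref{ass:p} and Lemma~\ref{lem:geom}(i), for $N$ large enough,
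\begin{equation}\label{eq:band}
\PP(X_1\in B_t)\lesssim\sum_j(tW_j)^\theta(1+|j|)^{-N}\lesssim t^\theta .
\end{equation}
Apply Lemma~\ref{lem:count}(ii) in each $Q_j$ with $a_1=a_0$ and parameters $(W_jt,W_j^b\rho)$. Summing over $j$ with \eqref{eq:D} gives
\[
L_n\le3+\#\{i:X_i\in B_t\}+CD(t,\rho).
\]
By exchangeability, $\E L_n=n\cE_{n-1}$. Hence, for all $t,\rho>0$,
\begin{equation}\label{eq:master}
n\cE_{n-1}\lesssim1+nt^\theta+\E\|f_n\|\,t^{-\kappa}\rho^\xi+t\rho^{-d}+\rho^{1-d}.
\end{equation}
Choose $t=w$ and $\rho=r$. By Lemma~\ref{lem:norm}, the third term is at most $Cr^{\xi-2\gamma}=Cr^{1-d}$. The other terms are at most $r^{1-d}$, by \eqref{eq:scales} and because $w\le r\le1$. Thus $\cE_{n-1}\lesssim w^\theta$. Replacing $n$ by $n+1$ gives $\cE_n\lesssim w^\theta$. The upper bound in probability follows from Markov's inequality.

\paragraph{Local coordinates:}
Consider the point of $\Gamma$ given by Assumption~\ref{ass:p}. There $\nabla h\ne0$, so we can use $h$ as a coordinate. We obtain $\ell>0$ and a smooth chart $\Phi$, defined on a neighborhood of $[-\ell,\ell]^d$, with $h(\Phi(z',t))=t$. In the coordinates $z=(z',t)\in[-\ell,\ell]^d$, the label is $\sign t$ and the density lies between two constant multiples of $|t|^{\theta-1}$.

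Let $f\in\cF$ and $U=f\circ\Phi$. Smooth cutoffs and changes of variables preserve $H^s$. Therefore, on $[-\ell,\ell]^d$,
\begin{equation}\label{eq:ext}
U=\tilde U+\text{constant},\qquad\text{where }\|\tilde U\|_{H^s(\R^d)}\lesssim\|f\| .
\end{equation}
For $R\le\min(\ell,1)$, place $N_R\asymp R^{1-d}$ disjoint cubes $Q=Q'\times[-R/2,R/2]$ of side $R$ in $[-\ell,\ell]^d$. We call them \emph{cells}. For each cell put
\[
E_Q=R^{\xi/2}|U|_{s,Q},\qquad G_Q=R^{-d/2}\|\nabla U\|_{L^2(Q)}.
\]
The squared seminorm is superadditive over disjoint sets. This fact and Lemma~\ref{lem:strip} give
\begin{equation}\label{eq:avg}
\frac1{N_R}\sum_QE_Q^2\lesssim R^{2\gamma}\|f\|^2,\qquad
\frac1{N_R}\sum_QG_Q^2\lesssim R^{2\kappa-2}\|f\|^2 .
\end{equation}
If $\gamma=1$, the second bound holds with $\kappa$ replaced by $1-\varepsilon$, for any fixed $\varepsilon\in(0,1/2)$. With $\sigma=\min(\xi,1)/2$, Lemma~\ref{lem:poly} gives
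\begin{equation}\label{eq:osc}
|U(z)-U(\tilde z)|\le C_1\Big(G_Q|z-\tilde z|+E_Q\big(|z-\tilde z|/R\big)^\sigma\Big)\qquad\text{for }z,\tilde z\in Q .
\end{equation}

\paragraph{Lower bound:}
Let $d\ge3$, so that $\kappa=1$ and $w=r^\gamma$. Fix $\delta\in(0,1/4)$. By Lemma~\ref{lem:norm}, there is $M\ge1$ such that $\|f_n\|\le M/w$ with probability at least $1-\delta$. Take $f=f_n$ and $R=Kr$, where the constant $K$ is chosen below. On this event, \eqref{eq:avg} shows that at least half of the cells satisfy
\begin{equation}\label{eq:regular}
G_Q\le C_2M/w,\qquad E_Q\le C_2MK^\gamma,
\end{equation}
with $C_2$ independent of $M$ and $K$. Set $\eta=1/(16C_1C_2M)$.

Call a cell \emph{occupied} if the slab $Q'\times[-\eta w,\eta w]$ contains an observation. For large $n$ this slab lies in $Q$, since $w/R\to0$. It is empty with probability at most
\[
\exp\big(-cnR^{d-1}(\eta w)^\theta\big)=\exp(-cK^{d-1}\eta^\theta).
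\]
Choose $K$ so that this is at most $\delta/4$. By Markov's inequality, at least three quarters of the cells are occupied with probability at least $1-\delta$. So with probability at least $1-2\delta$, at least $N_R/4$ cells are occupied and satisfy \eqref{eq:regular}.

Fix such a cell. In the rest of this paragraph, constants may depend on $M$ and $K$. Since $w/R\to0$, \eqref{eq:osc} and \eqref{eq:regular} give, for large $n$,
\begin{equation}\label{eq:normal}
|U(z',t)-U(z',0)|\le\tfrac18\qquad\text{for }z'\in Q',\ |t|\le\eta w .
\end{equation}
We have $|U|\ge1$ at every observation. Hence $V:=\max_{Q'}|U(\cdot,0)|\ge7/8$, and in particular $E_Q\lesssim V$.

Write $U=P+e$ on $Q$ as in Lemma~\ref{lem:poly}. The polynomial $P(\cdot,0)$ is bounded on $Q'$ by $V+CE_Q\lesssim V$. By equivalence of norms on polynomials of bounded degree, its gradient on $Q'$ is at most $CV/R$. Adding the H\"older bound for $e$, we get
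\[
|U(z',0)-U(\tilde z',0)|\lesssim V\big(|z'-\tilde z'|/R\big)^\sigma\qquad\text{for }z',\tilde z'\in Q' .
\]
Thus $|U(\cdot,0)|\ge V/2>1/8$ on a neighborhood in $Q'$ of the maximum point, of measure at least $cR^{d-1}$. For $z'$ in this neighborhood, \eqref{eq:normal} shows that $U(z',\cdot)$ has constant sign on $[-\eta w,\eta w]$. It therefore has the wrong sign on one half of this interval. The cell contributes at least $cR^{d-1}(\eta w)^\theta$ to $\cR(f_n)$.

Summing over the cells gives $\cR(f_n)\ge c_\delta w^\theta$ with probability at least $1-2\delta$. In particular $\cE_n\gtrsim w^\theta$.

\paragraph{Size of the norm:}
Lemma~\ref{lem:norm} gives $\E\|f_n\|\lesssim r^{-\gamma}=n^{\beta/\theta}$. For the converse, take $t=\varepsilon w$ and $\rho=r/\varepsilon$ in \eqref{eq:master}, with $\varepsilon\le1$, and use the lower bound just proved:
\[
r^{1-d}\lesssim1+\varepsilon r^{1-d}+\varepsilon^{-1-\xi}\,r^{\xi-\gamma}\,\E\|f_n\| .
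\]
For a small fixed $\varepsilon$ and large $n$, this gives $\E\|f_n\|\gtrsim r^{1-d-\xi+\gamma}=r^{-\gamma}$. \qed

\subsection{Proofs of Lemmas~\ref{lem:loo} to~\ref{lem:count}}\label{app:mainlem}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Let $\alpha'_j$, $j\ne i$, be the dual variables of $f^{(i)}$. Put $u=f_n-f^{(i)}$ and $v=y_iu(X_i)$. Since $i$ is a mistake, $v\ge1$. Test the two systems \eqref{eq:kkt} against $u$ and subtract:
\[
\|u\|^2=\alpha_iv+\sum_{j\ne i}\alpha_jy_ju(X_j)-\sum_{j\ne i}\alpha_j'y_ju(X_j).
\]
Let $j\ne i$. If $\alpha_j>0$, then $y_ju(X_j)=1-y_jf^{(i)}(X_j)\le0$. If $\alpha'_j>0$, then $y_ju(X_j)=y_jf_n(X_j)-1\ge0$. Therefore
\[
\|u\|^2+\sum_{j\ne i}\alpha_j|u(X_j)|\le\alpha_iv .
\]
The function $g=y_iu/v$ satisfies $g(X_i)=1$ and $v\|g\|^2+\sum_{j\ne i}\alpha_j|g(X_j)|\le\alpha_i$. This implies \eqref{eq:l1}.

Now let $X_i\in S_a$, and put $q=\sum_{x\in S_a\setminus\{X_i\}}|g(x)|$. Then \eqref{eq:l1} gives $\|g\|^2/a+q\le2$. Hence
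\[
C_{1/a,S_a}(X_i)\le1+q^2+\|g\|^2/a\le1+2q+\|g\|^2/a\le5 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lev}]
Let $N=\#(S\cap Q)$. The polynomials of degree less than $s$ restrict to a subspace of $\R^{S\cap Q}$ of dimension at most $m$. Let $\pi(z)$ be the diagonal entries of the orthogonal projector onto this subspace. Then $\sum_z\pi(z)\le m$, and $P(z)^2\le\pi(z)\sum_{x\in S\cap Q}P(x)^2$ for every such polynomial $P$.

Take $z\in S\cap Q$ and $g\in\cF$ with $g(z)=1$. By Lemma~\ref{lem:poly} and \eqref{eq:A}, some such $P$ satisfies $\sup_Q|g-P|\le\epsilon\|g\|$, where $\epsilon^2=CA^2\rho^\xi$. Thus
\begin{align*}
1\le2P(z)^2+2\epsilon^2\|g\|^2
&\le4\pi(z)\sum_{x\in S\cap Q}g(x)^2+\big(4N\pi(z)+2\big)\epsilon^2\|g\|^2\\
&\le\Big(4\pi(z)+\big(4N\pi(z)+2\big)\frac{\epsilon^2}{\lambda}\Big)\Big(\sum_{x\in S}g(x)^2+\lambda\|g\|^2\Big).
\end{align*}
Taking the infimum over $g$ shows that the first factor on the last line bounds $1/C_{\lambda,S}(z)$. The sum of these factors over $z$ is at most $4m+(4m+2)N\epsilon^2/\lambda$. Note that $C_0$ depends only on $d$, $\xi$ and $A$.
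\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
We build a feasible function in two steps. With the functions of Lemma~\ref{lem:geom}(iii), put
\[
\Psi=2\sum_{j:\,wW_j\le1}\psi_{j,wW_j}.
\]
Then $y\Psi\ge0$ everywhere. Since $|h|\le1$, every cube $Q_j$ with $wW_j>1$ lies in $B_w$, so $y\Psi\ge2$ outside $B_w$. Also $\|\Psi\|\lesssim w^{-\kappa}\sum_jW_j^{-\kappa}\lesssim r^{-\gamma}$.

For the observations in the band we use disjoint bumps, a device employed for interpolation in \cite{rz}. Let $I=\{i:X_i\in B_w\}$. For $i\in I$, let $\delta_i$ be the minimum of $r$ and the distances $|X_i-X_l|$, $l\in I\setminus\{i\}$. Fix a smooth $\phi:\R^d\to[0,1]$, supported in the open unit ball, with $\phi(0)=1$. The functions $\phi_i=\phi(2(\cdot-X_i)/\delta_i)$ have disjoint supports. Hence $\Psi+\sum_{i\in I}y_i\phi_i$ is feasible: its margin is at least $0+1$ at observations in the band, and at least $2-1$ at the others. By scaling, $\|\phi_i\|_{H^s}^2\lesssim\delta_i^{-\xi}$. Lemma~\ref{lem:disjoint} then gives
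\begin{equation}\label{eq:trial}
\|f_n\|^2\lesssim r^{-2\gamma}+\sum_{i\in I}\delta_i^{-\xi}.
\end{equation}

Let $\rho\le r$. By Lemma~\ref{lem:geom}(i), summed over $j$ as in \eqref{eq:band}, the intersection of $B_w$ with any ball of radius $\rho$ has probability at most $Cw^{\theta-1}\rho^{d-1}\min(w,\rho)$. By a union bound and \eqref{eq:scales}, on the event $i\in I$ we have
\[
\PP(\delta_i<\rho\mid X_i)\lesssim(\rho/r)^{d-1}\min(1,\rho/w).
\]
The right side is at most $(\rho/r)^{d-1}$ if $d\ge3$, and it equals $(\rho/r)^2$ if $d=2$. In both cases the exponent exceeds $\xi$, so
\[
\E[\delta_i^{-\xi}\mid X_i]=r^{-\xi}+\xi\int_0^r\rho^{-\xi-1}\,\PP(\delta_i<\rho\mid X_i)\,d\rho\lesssim r^{-\xi}.
\]
By \eqref{eq:band}, the sum in \eqref{eq:trial} has expectation at most $Cnw^\theta r^{-\xi}=Cr^{-2\gamma}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
(i) If all dual variables vanish, then $f_n$ is constant, all labels agree, and there is no mistake. So assume $\sum_j\alpha_j>0$. Since $\cH$ embeds in $L^\infty$, there is $a_0>0$ such that $g(X_i)=1$ and $\|g\|^2<a_0$ imply $g\ge1/2$ on $\R^d$. For a mistake with $\alpha_i<a_0$, inequality \eqref{eq:l1} then gives $\sum_{j\ne i}\alpha_j\le2\alpha_i$. This means $\alpha_i\ge\frac13\sum_j\alpha_j$, which holds for at most three indices.

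(ii) We first count the mistakes with $\alpha_i\ge a_1$ in the shell $\{x\in Q_j:t<|h(x)|\le2t\}$. The shell is empty unless $t<1$.

For large dual variables, test \eqref{eq:kkt} against $\psi_{j,t}$. Every term of the sum is nonnegative, so
\[
\sum_{i:\,X_i\in Q_j,\ |h(X_i)|>t}\alpha_i\le\langle f_n,\psi_{j,t}\rangle\lesssim\|f_n\|\,t^{-\kappa}.
\]
Hence at most $C\|f_n\|t^{-\kappa}\rho^\xi$ observations in the shell have $\alpha_i\ge\rho^{-\xi}$.

Each remaining mistake lies in a set $S_a$ with $a\in\{a_1,2a_1,4a_1,\dots\}$ and $a<\rho^{-\xi}$. For such an $a$, cover the shell by cubes of side $\min(1,c_1a^{-1/\xi})\asymp a^{-1/\xi}$. By Lemma~\ref{lem:geom}(ii) and Corollary~\ref{cor:sep}, the shell contains at most $C(ta^{d/\xi}+a^{(d-1)/\xi})$ points of $S_a$. Since $d\ge2$, the sum over $a$ is geometric, and it is at most $C(t\rho^{-d}+\rho^{1-d})$.

The shell therefore contains at most $CD(t,\rho)$ mistakes with $\alpha_i\ge a_1$. Apply this with parameters $(2^lt,2^{bl}\rho)$ for $l=0,1,2,\dots$, and sum using \eqref{eq:D}.
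\end{proof}

\subsection{Proof of Theorem~\ref{th:plane}}\label{app:plane}

Here $w=r=n^{-1/(\theta+1)}$, $\kappa=\gamma$ and $\sigma=\xi/2$. The upper bound $\cE_n\lesssim r^\theta$ was proved in Section~\ref{app:main}. For the lower bound, set $T=1$ if $\xi<1$. If $\xi=1$, set $T=r^{-\varepsilon}$ for a fixed $\varepsilon\in(0,1/2)$. We use the local coordinates and the cells of side $R=Kr$, with $K\ge12$, and we take $n$ large.

Compute $E_Q$ and $G_Q$ for the function $f^{(1)}$, which is independent of $X_1$, and put $H_Q=RG_Q+E_Q$. Since $\|f^{(1)}\|\le\|f_n\|$, Lemma~\ref{lem:norm} and \eqref{eq:avg} give
\begin{equation}\label{eq:H}
\frac1{N_R}\sum_Q\E H_Q^2\le C_KT^2 .
\end{equation}
By \eqref{eq:osc}, for $z,\tilde z\in Q$,
\begin{equation}\label{eq:osc2}
|f^{(1)}(\Phi(z))-f^{(1)}(\Phi(\tilde z))|\lesssim H_Q\big(|z-\tilde z|/R\big)^\sigma .
\end{equation}

For $\eta\le1$, let $\Sigma$ be the union over all cells of the sets $(\text{middle half of }Q')\times[-\eta r,\eta r]$. Call the index $1$ \emph{good} if $X_1=\Phi(Z_1)$ for some $Z_1\in\Sigma$ and the following hold, where $Q$ is the cell containing $Z_1$:
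\begin{itemize}
\item[(a)] $Q$ contains another observation with label $y_1$;
\item[(b)] $H_Q\le MT$;
\item[(c)] no other observation lies within distance $\mu r$ of $X_1$.
\end{itemize}
Here $M\ge1$ and $\mu\le1$ are constants. Good indices $i\ne1$ are defined by symmetry.

Condition on $X_1\in\Phi(\Sigma)$. Each cell then contains $Z_1$ with probability at most $C/N_R$. So by \eqref{eq:H} and independence, (b) fails with probability at most $C_K'/M^2$. Since $nr^{1+\theta}=1$, condition (a) fails with probability at most $\exp(-cK^{1+\theta})$, and (c) fails with probability at most $C\mu^2$. Choose $K$, then $M$, then $\mu$, so that each of these bounds is at most $1/6$. These choices do not depend on $\eta$, and constants below may depend on them. The expected number of good indices is at least
\[
\tfrac12\, n\,\PP\big(X_1\in\Phi(\Sigma)\big)\gtrsim n(\eta r)^\theta .
\]

Suppose that the index $1$ is good. By (a), (b) and \eqref{eq:osc2}, the number $v=\max(0,1-y_1f^{(1)}(X_1))$ satisfies $v\lesssim T$. Let $\phi_1=\phi((\cdot-X_1)/(\mu r))$, with $\phi$ as in the proof of Lemma~\ref{lem:norm}. By (c), $\phi_1$ vanishes at all other observations. Hence $f^{(1)}+vy_1\phi_1$ is feasible for the full sample, and $\langle f^{(1)},\phi_1\rangle=0$ by \eqref{eq:kkt} for $f^{(1)}$. Also $\langle f^{(1)},f_n-f^{(1)}\rangle\ge0$, because $f_n$ is feasible for the reduced sample. It follows that
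\[
\|f_n-f^{(1)}\|^2\le\|f_n\|^2-\|f^{(1)}\|^2\le v^2\|\phi_1\|^2\lesssim T^2r^{-\xi}.
\]
The embedding $H^s\subset C^{0,\sigma}$, together with \eqref{eq:osc2}, now gives
\[
|f_n(\Phi(z))-f_n(X_1)|\lesssim T\big(|z-Z_1|/r\big)^\sigma\qquad\text{for }z\in Q .
\]

Choose $\eta=c_2T^{-1/\sigma}$ with $c_2$ small. The disc of radius $2\eta r$ about $Z_1$ lies in $Q$, since $K\ge12$. Since $y_1f_n(X_1)\ge1$, we have $y_1f_n\circ\Phi>0$ on this disc. The disc contains a smaller one, of radius $\eta r/4$, on which the label is $-y_1$ and $|t|\ge\eta r/2$. It therefore contains a misclassified set of probability at least $c(\eta r)^{1+\theta}$. By (c), the discs of distinct good indices are disjoint when $c_2$ is small. Consequently
\[
\cE_n\gtrsim n(\eta r)^{1+2\theta}=\eta^{1+2\theta}r^\theta .
\]
For $\xi<1$ the number $\eta$ is constant, which proves (i). For $\xi=1$ we have $\eta=c_2r^{2\varepsilon}$ with $\varepsilon$ arbitrarily small, which proves (ii). \qed

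\subsection{Proof of Theorem~\ref{th:comp}}\label{app:comp}

In this section, constants do not depend on $\Lambda$ unless indicated. Dilate space by $\Lambda$ and multiply the squared norm by $\Lambda^{-\xi}$. This leaves the test error unchanged. The inputs are now uniform on $[-\Lambda,\Lambda]\times[-1,1]^{d-1}$, and
\[
\|g\|^2\asymp|g|_{s,\R^d}^2+\Lambda^{-d-\xi}\|g\|_{L^2}^2\qquad\text{for }g\in\cH .
\]
So \eqref{eq:A} holds with $A$ independent of $\Lambda$. Take $h(x)=\tanh x_1$ and $n'=n/\Lambda$, and define $r$ and $w$ by \eqref{eq:scales} with $\theta=1$ and $n'$ in place of $n$.

Among the cubes $Q_j$ that meet the support, call those with $j_1\in\{-1,0\}$ \emph{central}. There are $O(1)$ central cubes and $O(\Lambda)$ others, and $|h|>1/2$ on the others.

\paragraph{Norm:}
In the proof of Lemma~\ref{lem:norm}, use the band $\{|h|\le w\}$ and the function
\[
\Psi=2\sum_{Q_j\text{ central}}\psi_{j,w}+2\sum_{\text{other }Q_j}\psi_{j,1/2}.
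\]
Then $\|\Psi\|\lesssim1/w+\Lambda\lesssim1/w$ for $n\ge n_0(\Lambda)$. The expected number of observations is $O(n'w)$ in the band, and $O(n'w\rho^{d-1})$ in its intersection with a ball of radius $\rho$. These are the two estimates used to bound the sum in \eqref{eq:trial}, so $\E\|f_n\|^2\lesssim r^{-2\gamma}$.

\paragraph{Upper bound:}
By Lemma~\ref{lem:count}(i), Corollary~\ref{cor:sep} and the boundedness of the support, the number of mistakes with $\alpha_i<1$ is at most a constant depending on $\Lambda$. For the other mistakes we use Lemma~\ref{lem:count}(ii) with $a_1=1$.

In the central cubes take $(t,\rho)=(w,r)$. Together with the observations in the band, this gives $O(r^{1-d})$ mistakes in expectation. In the other cubes take $(t,\rho)=(1/2,r^{\gamma/(d+\xi)})$. This gives $O(\Lambda r^{-\gamma d/(d+\xi)})$ mistakes in expectation. For fixed $\Lambda$ that is $o(r^{1-d})$, because $\gamma d/(d+\xi)<d/2<d-1$. Hence $n\cE_{n-1}\lesssim r^{1-d}$ for $n\ge n_0(\Lambda)$.

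\paragraph{Lower bound:}
Take $\ell=1$, and let $\Phi$ be a permutation of the coordinates with $t=x_1$. Let $f\in\cF$. Since $0<\xi<2$, the Cauchy--Schwarz inequality in the Fourier domain gives
\[
|f(x)-f(0)|^2\lesssim|f|_{s,\R^d}^2\int|e^{i\omega\cdot x}-1|^2\,|\omega|^{-d-\xi}\,d\omega\lesssim|x|^\xi\|f\|^2 .
\]
On the cube $[-2,2]^d$, the $H^s$ norm is equivalent to the sum of the $L^2$ norm and the top-order seminorm. So \eqref{eq:ext} holds uniformly in $\Lambda$, with $\tilde U$ a smooth cutoff of $f-f(0)$.

The density on $[-1,1]^d$ is $2^{-d}/\Lambda$. In the lower bound of Section~\ref{app:main}, a slab is thus empty with probability at most $\exp(-cn'R^{d-1}\eta w)=\exp(-cK^{d-1}\eta)$, as before. Each occupied cell that satisfies \eqref{eq:regular} now contributes at least $cR^{d-1}w/\Lambda$. Hence $\cE_n\gtrsim w/\Lambda=r^{1-d}/n$.

Finally, with $\beta$ as in \eqref{eq:conj}, we have $r^{1-d}/n=\Lambda^{\beta-1}n^{-\beta}$ and $1-\beta=2(d-1)/(3d-3+\xi)$. \qed

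\section{Additional lemmas}\label{app:lemmas}

We use the Sobolev embedding, extension and interpolation theorems \cite[Chapter 1]{grisvard}. We also use the Bramble--Hilbert lemma of real order \cite{ds}: on the unit cube $Q$, every $u\in H^s(Q)$ satisfies $\|u-P\|_{H^s(Q)}\le C|u|_{s,Q}$ for some polynomial $P$ of degree less than $s$.

\begin{lemma}\label{lem:poly}
Let $Q$ be a cube of side $R>0$ and let $u\in H^s(Q)$. Put $E=R^{\xi/2}|u|_{s,Q}$, $G=R^{-d/2}\|\nabla u\|_{L^2(Q)}$ and $\sigma=\min(\xi,1)/2$. Then $u=P+e$, where $P$ is a polynomial of degree less than $s$ and, for $z,\tilde z\in Q$,
\[
|e(z)|\le CE,\qquad|e(z)-e(\tilde z)|\le CE\big(|z-\tilde z|/R\big)^\sigma,\qquad|\nabla P(z)|\le C(G+E/R).
\]
The constant depends only on $d$ and $\xi$.
\end{lemma}

\begin{proof}
By scaling we may take $R=1$. The first two bounds follow from the Bramble--Hilbert lemma and the embedding $H^s(Q)\subset C^{0,\sigma}(\bar Q)$. Let $\bar u$ be the mean of $u$ on $Q$. By equivalence of norms on polynomials and Poincar\'e's inequality,
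\[
\sup_Q|\nabla P|\lesssim\|P-\bar u\|_{L^2(Q)}\le\|u-\bar u\|_{L^2(Q)}+\|e\|_{L^2(Q)}\lesssim G+E .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:strip}
Let $u\in H^s(\R^d)$, $R\le1$ and $\gamma\ne1$. Then
\[
\int_{|t|\le R}\int_{\R^{d-1}}|\nabla u(z',t)|^2\,dz'\,dt\lesssim R^{2\min(\gamma,1)-1}\|u\|_{H^s}^2 .
\]
For $\gamma=1$, the same holds with exponent $1-2\varepsilon$, for any fixed $\varepsilon\in(0,1/2)$.
\end{lemma}

\begin{proof}
By Plancherel's theorem, $\int\|\nabla u(z',\cdot)\|_{H^{s-1}(\R)}^2dz'\lesssim\|u\|_{H^s}^2$, and $s-1=\gamma-1/2>0$. If $\gamma>1$, then $H^{s-1}(\R)\subset L^\infty(\R)$. If $\gamma<1$, then $H^{s-1}(\R)\subset L^q(\R)$ with $1/q=1-\gamma$. In both cases H\"older's inequality on $[-R,R]$ gives the claim. For $\gamma=1$, apply the result with $s-\varepsilon$ in place of $s$.
\end{proof}

\begin{lemma}\label{lem:disjoint}
If $u_1,\dots,u_N$ are smooth and have disjoint compact supports, then $\|\sum_iu_i\|_{H^s}^2\le C\sum_i\|u_i\|_{H^s}^2$, with $C$ depending only on $d$ and $s$.
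\end{lemma}

\begin{proof}
The terms of integer order in the squared norm are additive. For the fractional term, let $v_i$ be a fixed partial derivative of $u_i$. For given $x$ and $x'$, at most two of the numbers $v_i(x)-v_i(x')$ are nonzero. Hence $|\sum_i(v_i(x)-v_i(x'))|^2\le2\sum_i|v_i(x)-v_i(x')|^2$. Integrate this against the Slobodeckij weight.
\end{proof}

\begin{lemma}\label{lem:geom}
Let $h$ be as in Assumption~\ref{ass:p}. The following hold with constants that depend only on $d$, $\xi$ and $h$.
\begin{itemize}
\item[(i)] For $t>0$ and any ball $B$ of radius $\rho\le2d$, the set $B\cap\{|h|\le t\}$ has volume at most $C\rho^{d-1}\min(t,\rho)$.
\item[(ii)] For $t>0$ and $\rho\le1$, the set $Q_j\cap\{|h|\le t\}$ can be covered by $C(t+\rho)\rho^{-d}$ cubes of side $\rho$.
\item[(iii)] For $t\le1$ there is $\psi_{j,t}\in H^s(\R^d)$ such that $y\psi_{j,t}\ge0$ on $\R^d$, $y\psi_{j,t}\ge1$ on $Q_j\cap\{|h|\ge t\}$, and $\|\psi_{j,t}\|_{H^s}\le Ct^{-\kappa}$.
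\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $c_0=\inf(|h|+|\nabla h|)$. The bound $C\rho^d$ is trivial, and it suffices when $t\ge c_0/2$. Let $t<c_0/2$. After covering $B$ by boundedly many balls, we may assume that $\rho$ is below a small constant. If $B$ meets $\{|h|\le t\}$ at a point $x$, then $|\nabla h(x)|\ge c_0/2$. The derivative of $h$ in the direction of $\nabla h(x)$ is then at least $c_0/4$ on $B$. Each line in that direction meets $B\cap\{|h|\le t\}$ in length at most $8t/c_0$, and Fubini's theorem concludes.

(ii) Consider the cubes of a grid of side $\rho$ that meet the set. They lie in $\{|h|\le t+C\rho\}$ and in a ball of radius $2d$. By (i), their total volume is at most $C(t+\rho)$.

(iii) Fix a smooth compactly supported $\zeta:\R^d\to[0,1]$ equal to one on $[0,1]^d$, and let $\zeta_j=\zeta(\cdot-j)$. If $\gamma\ge1$, take $\psi_{j,t}=\zeta_jh/t$.

If $\gamma<1$, take $\psi_{j,t}=\zeta_j\,\chi(h/t)$, where $\chi$ is smooth, odd, nondecreasing and equal to one on $[1,\infty)$. The derivatives of $\chi(h/t)$ are supported in $\{|h|\le t\}$. So (i) gives $\|\psi_{j,t}\|_{H^1}\lesssim t^{-1/2}$ and $\|\psi_{j,t}\|_{H^2}\lesssim t^{-3/2}$. Since $1<s<2$, interpolation gives $\|\psi_{j,t}\|_{H^s}\lesssim t^{1/2-s}=t^{-\gamma}$.
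\end{proof}

\end{document}
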